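\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{On the Age of Verified Updates with Hybrid ARQ}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Status updating over a noisy channel is studied when the receiver is not told whether it has decoded correctly. Measurements are independent uniform $\ell$-bit strings, the two ends share a secret key, and the probability of accepting a false update at any given time may not exceed $2^{-L}$, {\it even if the channel breaks down}. For every discrete memoryless channel of capacity $C>0$, as $\ell$ grows with $L/\ell$ fixed, the minimum average {\it age-of-information} (AoI) over all causal policies with feedback is shown to be
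\[
\frac{1}{C}\min_{k\in\{1,2,\dots\}}\Big(1+\frac{1}{2k}\Big)(k\ell+L).
\]
The error is $O(\log\ell)$, except at the ratios $L/\ell=4,12,24,\dots$ where the minimizer changes; there it is bounded by $O(\sqrt{\ell\log\ell})$. This value is attained by a hybrid ARQ protocol in which the check bits of each packet cover the last $k$ measurements. Protocols that verify one update before starting the next can be optimal to first order if and only if $L\leq4\ell$, and their loss tends to a factor of $3/2$ as $L/\ell$ grows.
\end{abstract}

\section{Introduction}

A status update is useful if it is both recent and correct. The first quality is measured by the {\it age-of-information} (AoI) \cite{kaul,sun}. Arafa, Banawan, Seddik and Poor \cite{arafa} minimize the AoI of a hybrid ARQ (HARQ) protocol through its codeword length, incremental redundancy (IR) length and waiting times. They move beyond erasures to channels that make errors, such as the binary symmetric channel (BSC), and they assume that the receiver knows whether each decoding attempt has succeeded. On such channels this knowledge has to be bought with check bits, which take time to send. We ask how much freshness it must cost.

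Several works on coding for AoI are related to this question. Reference \cite{yates} shows that rateless and fixed-length codes on erasure channels both approach an AoI of $\frac32\ell/C$ for $\ell$-bit updates, and \cite{najm} studies optimal codes for those channels without feedback. Reference \cite{wesel} optimizes HARQ lengths and sets undetected errors aside. Reference \cite{devassy} includes such errors in its delay analysis, but treats peak AoI under perfect detection. The closest is \cite{raikar}, which attaches a cyclic redundancy check to each packet and optimizes an age that resets when that check passes. In the protocols of these works, a packet is accepted or rejected at the end of its own transmission.

Deferred verification is known outside the AoI literature. Progressive message authentication codes \cite{minimac,promac} compute short tags over a sliding window of messages, and \cite{wagner} designs such windows to withstand packet losses with small delay. The feedback schemes of \cite{kudryashov,sahai} postpone a decision while later data are sent, and \cite{sahai} bounds reliability by the chance that noise imitates a valid transmission. A similar change of measure underlies the classical authentication bounds \cite{simmons,maurer}. We use both the sliding window and the change of measure. These works do not ask when to sample, or how fresh a verified measurement can be.

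In this paper, we determine the minimum AoI when a false update may be accepted with probability at most $2^{-L}$ however the channel fails. The result holds for discrete memoryless channels, independent uniform measurements and a shared key, asymptotically in $\ell$ with $L/\ell$ fixed. We optimize over {\it all} causal policies, and our main contribution is the converse. We show that any policy must in effect divide the channel between data and checks, and that no division beats one with equally spaced measurements and a constant number $k$ of updates in flight.

\section{System Model and Problem Formulation}

Logarithms are binary, and $[x]^+\triangleq\max(x,0)$. The channel $W(y|x)$ is memoryless, with finite alphabets, no unreachable outputs, and capacity $C>0$. Its capacity-achieving output distribution $Q$ is positive and satisfies \cite[Section 4.5]{gallager}
\begin{align} \label{eq_kkt}
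D\left(W(\cdot|x)\,\|\,Q\right)\leq C,\quad\forall x.
\end{align}

At each time $s=0,1,\dots$ a measurement $M_s$ is available to the transmitter, which is free to ignore it. The $M_s$'s are independent and uniform on $\{0,1\}^\ell$. The two ends share a key $U$ of unrestricted length, independent of the measurements. The $t$th channel use occupies $(t-1,t]$. Its input $X_t$ may depend on $U$, on $M_0,\dots,M_{t-1}$, on private randomness, and on all the past outputs $Y^{t-1}$.

At each integer time $t$ the receiver, knowing $(U,Y^t)$, may {\it accept} one update. This is a pair $(s,m)$ whose time stamp $s<t$ exceeds those accepted before. It is {\it false} if $m\neq M_s$. For real $t$, the AoI is $a(t)=t-u(t)$, where $u(t)$ is the last time stamp accepted by time $t$, or $0$ if there is none.

A {\it policy} consists of the transmission and acceptance rules. We call it {\it one-at-a-time} if each accepted time stamp is no earlier than the previous acceptance. The protocols of \cite{arafa}, with any lengths, dropping rule and waiting times, are of this kind, since idling amounts to sending symbols that the receiver disregards.

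Check bits are meant to protect the receiver even when the channel model is wrong. We consider a weak and a strong form of this guarantee. Let $\PP$ be the law of the system over $W$. Let $\PP_s$ be its law under an {\it outage} at time $s$, in which $Y_{s+1},Y_{s+2},\dots$ are drawn i.i.d. from $Q$, independently of the key, the measurements, the private randomness and $Y^s$. On a BSC, this means that the crossover probability jumps to $\frac12$. A policy is {\it outage-safe} if
\begin{align} \label{eq_safe}
\PP_s\left(\text{a false update is accepted at }t\right)\leq2^{-L},\quad\forall s,t.
\end{align}
It is {\it attack-safe} if the same bound holds when the outputs are chosen by any adversary who knows the measurements and sees the inputs as they are sent, but sees neither the key nor the acceptance decisions. An adversary can simulate an outage, so attack-safe policies are outage-safe.

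Freshness is evaluated while the channel works. The problem is to find
\begin{align} \label{opt_main}
\rho^*\triangleq\inf_{\text{outage-safe}}\ \limsup_{T\rightarrow\infty}\frac{1}{T}\,\E\left[\int_0^Ta(t)\,dt\right],
\end{align}
with the expectation under $\PP$. We write $\rho_1^*$ for the same infimum over one-at-a-time policies.

Throughout, $\beta>0$ is fixed, $L=\lceil\beta\ell\rceil$ and $\ell\rightarrow\infty$. Implied constants may depend on $W$ and $\beta$. Define
\begin{align} \label{eq_lambda}
\lambda\triangleq\min_{k\in\{1,2,\dots\}}\Big(1+\frac{1}{2k}\Big)(k+\beta).
\end{align}
Comparing consecutive terms shows that $k$ is a minimizer exactly when
\begin{align} \label{eq_k}
2k(k-1)\leq\beta\leq2k(k+1).
\end{align}
We call $\beta$ {\it regular} if the minimizer is unique, i.e., if $\beta$ is not of the form $2k(k+1)$.

\section{HARQ with Chained Checks} \label{sec_scheme}

An ACK in \cite{arafa} both stops the IR and certifies the update. The following protocol separates these two roles. It combines the tags of Wegman and Carter \cite{wegman}, computed over a sliding window as in \cite{minimac,promac}, with the stop-feedback code of Polyanskiy, Poor and Verd\'u \cite{ppv}.

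Fix $k\geq1$, and let $h\triangleq\lceil L/k\rceil$ and $\Gamma\triangleq\ell+h+2\log\ell$. Packet $j$ starts as soon as packet $j-1$ ends. It carries the current measurement and the $h$-bit tag
\begin{align}
\mathbf{t}_j=\mathbf{A}_j\mathbf{v}_j+\mathbf{b}_j\pmod 2.
\end{align}
Here $\mathbf{v}_j$ lists the measurements of packets $j-k+1,\dots,j$, with zeros for packets before the first. The binary matrices $\mathbf{A}_j$ and vectors $\mathbf{b}_j$ are independent uniform parts of the key.

The key also gives each packet its own codebook of $2^{\ell+h}$ infinite codewords, with i.i.d. capacity-achieving symbols. IR is sent one symbol at a time. The receiver scores each codeword by summing $\log\left(W(y|x)/Q(y)\right)$ over the packet so far. Once some score reaches $\Gamma$, it sends an ACK and decodes to such a codeword. At the end of packet $j+k-1$, it accepts the measurement of packet $j$ if the decoded tags of packets $j,\dots,j+k-1$ all agree with the decoded measurements. It knows the time stamps from its own ACKs.

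\begin{lemma} \label{lem_scheme}
For each fixed $k$, the protocol is attack-safe, and its long term average AoI is at most
\begin{align} \label{eq_ach}
\frac{1}{C}\Big(1+\frac{1}{2k}\Big)(k\ell+L)+O(\log\ell).
\end{align}
\end{lemma}

\begin{Proof}
Each $\mathbf{b}_j$ acts as a one-time pad, and the ACKs do not depend on the outcomes of the checks. Under any adversary, the measurements, the packet boundaries, and the sent and decoded packets are therefore jointly independent of $(\mathbf{A}_j)_j$. Condition on them, and mark decoded values by hats. Check $i$ passes if and only if $\mathbf{A}_i(\hat{\mathbf{v}}_i+\mathbf{v}_i)=\hat{\mathbf{t}}_i+\mathbf{t}_i$. If the measurement due for acceptance at time $t$ is wrong, then $\hat{\mathbf{v}}_i\neq\mathbf{v}_i$ in all $k$ of its checks. They all pass with probability $2^{-kh}\leq2^{-L}$.

Now let the channel be $W$. Let $\nu_j$ be the duration of packet $j$, and call the packet {\it bad} if a wrong codeword has score at least $\Gamma$ when it ends. By the symmetry of the codebooks, the pairs (duration, badness) are i.i.d. For a wrong codeword, $2^{\text{score}}$ is a non-negative martingale of mean $1$. A packet is thus bad with probability at most $2^{\ell+h-\Gamma}=\ell^{-2}$.

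The true score is a random walk with bounded steps of mean $C$. By Wald's two identities, its time $\nu^*$ to reach $\Gamma$ has mean $\Gamma/C+O(1)$ and variance $O(\ell)$. We have $\nu_j\leq\nu^*$, with equality unless the packet is bad. The Cauchy--Schwarz inequality then gives
\begin{align*}
\E[\nu_j]=\Gamma/C+O(1),\quad\E[\nu_j^2]\leq(\Gamma/C)^2+O(\ell).
\end{align*}

Extend the i.i.d. pairs to all $j\in\mathbb{Z}$. Call update $j$ {\it clean} if none of the packets $j-k+1,\dots,j+k-1$ is bad; clean updates are accepted. Let $R_i$ be the number of consecutive updates that are not clean, counting backward from $i-k$. Packet $i$ starts with AoI at most $\alpha_i\triangleq\nu_{i-1}+\dots+\nu_{i-k-R_i}$, which is independent of $\nu_i$. Updates $2k-1$ apart involve disjoint packets, so
\begin{align*}
\PP(R_i\geq r)\leq\left((2k-1)\ell^{-2}\right)^{\lceil r/(2k-1)\rceil}.
\end{align*}
By Cauchy--Schwarz again,
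\begin{align*}
\E[\alpha_i]\leq k\E[\nu_i]+\sum_{r\geq1}\sqrt{\E[\nu_i^2]\,\PP(R_i\geq r)}=\frac{k\Gamma}{C}+O(1).
\end{align*}

The area under the AoI curve during packet $i$ is at most $\alpha_i\nu_i+\nu_i^2/2$, a stationary ergodic integrable sequence. The limiting time average is therefore almost surely at most $\E[\alpha_i]+\E[\nu_i^2]/(2\E[\nu_i])$. At most $T+1$ packets start by time $T$, so the time averages are uniformly integrable and the bound also holds in expectation. It is at most $(k+\frac12)\Gamma/C+O(1)$, which gives (\ref{eq_ach}).
\end{Proof}

A larger $k$ shortens the packets, but makes each update wait through $k-1$ later measurements. We show next that balancing these two effects is all that any policy can do.

\section{Optimal Policies:\\Equally Spaced Measurements}

We begin with an idealized noiseless link on which a measurement takes one unit of time. A {\it periodic schedule} is a sequence $(s_j)_{j\in\mathbb{Z}}$ whose gaps $Z_j\triangleq s_j-s_{j-1}\geq1$ are periodic in $j$, with any period, and are not all $1$. The link carries measurement $j$ during $[s_j,s_j+1]$, and checks at all other times. An update is accepted once $\beta$ units of checks have followed it. In terms of the non-decreasing sequence $z_j\triangleq s_j-j$, this happens at
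\begin{align} \label{eq_dj}
d_j\triangleq s_j+c_j+\beta,\quad c_j\triangleq\min\{c\geq1:z_{j+c}\geq z_j+\beta\}.
\end{align}
Since $j+c_j$ is non-decreasing, so is $d_j=z_j+(j+c_j)+\beta$. The area under the AoI curve per period is therefore
\begin{align} \label{eq_area}
\sum_jZ_j\left(Z_j/2+d_j-s_j\right),
\end{align}
where sums over updates run over one period. Let $E$ be this area minus $\lambda\sum_jZ_j$, and let $p_c\triangleq1+\beta/c$. We write $x\lesssim y$ if $x\leq Ky$ for a constant $K$ that depends only on $\beta$.

\begin{lemma} \label{lem_periodic}
Every periodic schedule has $E\geq0$. If $\beta$ is regular and $k$ is the minimizer in (\ref{eq_lambda}), then moreover
\begin{align} \label{eq_stable}
\sum_j(Z_j-p_k)^2+\sum_jZ_j\left|d_j-s_{j+k}\right|\lesssim E.
\end{align}
\end{lemma}

\begin{Proof}
Let $\mu\triangleq\lambda-\beta=\min_c(c+p_c/2)$. Since $cp_c=c+\beta$,
\begin{align*}
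\xi_c\triangleq\frac{(p_c-\mu)^2}{2}+c+\beta-\frac{\mu^2}{2}=p_c\Big(c+\frac{p_c}{2}-\mu\Big)\geq0,
\end{align*}
with equality exactly when $c$ is a minimizer in (\ref{eq_lambda}).

Let $\bar Z_i(b)$ be the average of $Z_{i-b+1},\dots,Z_i$, and let $b_i\triangleq\min\{b\geq1:z_i-z_{i-b}\geq\beta\}$. Then
\begin{align} \label{eq_window}
b_i\leq b\iff\bar Z_i(b)\geq p_b,
\end{align}
and $S_i\triangleq b_i\bar Z_i(b_i)=b_i+\beta+o_i$ for some $o_i\geq0$. Give each pair $j\leq i$ the weight $Z_j$. Summing the weights of the pairs with $z_i<z_j+\beta$ in two ways yields $\sum_jZ_jc_j=\sum_iS_i$. Hence
\begin{align} \label{eq_E}
E=\sum_i\left(\frac{(Z_i-\mu)^2}{2}+S_i-\frac{\mu^2}{2}\right).
\end{align}

The window length $b_i$ varies with $i$, so we cannot average the gaps directly. Instead, we split the square into one convex piece per window length. Let $q\geq0$ be the number of $c\geq1$ with $p_c\geq\mu$, and put $w\triangleq\mu-1\geq\frac12$. Since $\mu\geq\frac12+\sqrt{2\beta}$,
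\begin{align*}
2qw\leq2\beta\leq\left(w+\tfrac12\right)^2\leq w^2+2w.
\end{align*}
Thus $w\geq2(q-1)$ and $\beta\geq2q(q-1)$, which gives
\begin{align} \label{eq_gap}
p_c-p_q=\frac{\beta(q-c)}{cq}\geq2(q-c),\quad1\leq c<q.
\end{align}
Define the following functions, using only the first if $q=0$:
\begin{align*}
\psi_{q+1}(x)&\triangleq\tfrac12\left([\mu-x]^+\right)^2,\\
\psi_q(x)&\triangleq\tfrac12\left([x-\mu]^+\right)^2-\tfrac12\left([x-p_q]^+\right)^2,\\
\psi_c(x)&\triangleq\tfrac65\left([x-p_q]^+\right)^2/(p_c-p_q)^2,\quad1\leq c<q.
\end{align*}
All are convex and non-negative. The first is non-increasing and the others are non-decreasing. Their sum is at most $\frac12(x-\mu)^2$, by (\ref{eq_gap}) and $\frac65\sum_{m\geq1}\frac{1}{4m^2}=\frac{\pi^2}{20}<\frac12$. Jensen's inequality gives $\sum_i\psi_c(Z_i)\geq\sum_i\psi_c(\bar Z_i(c))$, and so
\begin{align*}
E\geq\sum_iE_i,\quad E_i\triangleq\sum_{c=1}^{q+1}\psi_c\left(\bar Z_i(c)\right)+S_i-\frac{\mu^2}{2}.
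\end{align*}

We bound $E_i$ in three cases, using (\ref{eq_window}). If $b_i\leq q$, the term $c=q$ is at least $\frac12(p_q-\mu)^2$, and each term with $b_i\leq c<q$ is at least $\frac65$. Hence
\begin{align} \label{eq_case1}
E_i\geq\xi_q+o_i+(q-b_i)/5.
\end{align}
If $b_i=q+1$, then $\bar Z_i(q+1)=p_{q+1}+o_i/(q+1)$. The slope of $\psi_{q+1}$ at $p_{q+1}$ is $p_{q+1}-\mu\geq-q-\frac12$, because $\mu\leq q+1+p_{q+1}/2$. By convexity,
\begin{align} \label{eq_case2}
E_i\geq\xi_{q+1}+o_i/(2q+2).
\end{align}
If $b_i>q+1$, then $\bar Z_i(q+1)<p_{q+1}<\mu$, and
\begin{align} \label{eq_case3}
E_i\geq\xi_{q+1}+o_i+b_i-q-1.
\end{align}
This proves $E\geq0$. We deduce (\ref{eq_stable}) in Appendix~\ref{apndx_stable}.
\end{Proof}

Thus, for regular $\beta$, a nearly optimal schedule has gaps close to $p_k$, and it samples update $j+k$ at about the moment that it accepts update $j$. This rigidity is what keeps a policy from profiting from random fluctuations of the channel.

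A real policy differs from a periodic schedule in two ways: it may mix data with checks, and its channel delivers information at a random pace. To allow for both, define an {\it $(n,\delta)$-frame} to consist of points $s_1<\dots<s_J$, $d_1<\dots<d_J$ and $e_1,\dots,e_J$ in $[0,n]$; non-decreasing functions $G$ and $H$ on $[0,n]$ with $G(x)+H(x)=x$; and an increasing bijection $\tau$ of $[0,n]$, such that
\begin{align}
G(e_j)-G(s_i)&\geq j-i+1,\quad\forall i\leq j, \label{eq_data}\\
H(d_j)-H(e_j)&\geq\beta,\quad\forall j, \label{eq_check}\\
\left|\tau(x)-\tau(x')-(x-x')\right|&\leq\delta\sqrt{|x-x'|}+\delta^2,\quad\forall x,x'. \label{eq_clock}
\end{align}
Here $G$ counts data, $H$ counts checks, and $\tau$ converts their total into time. The {\it area} $A$ of the frame is the area under the AoI curve on $[0,n]$ that starts from $0$, when update $j$ is sampled at $\tau(s_j)$ and accepted at $\tau(d_j)$. The next lemma is proved in Appendix~\ref{apndx_frame}.

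\begin{lemma} \label{lem_frame}
There is a constant $K=K(\beta)$ such that every $(n,\delta)$-frame with $n\geq1$ and $\delta\leq1/K$ satisfies
\begin{align} \label{eq_frame}
A/n\geq\lambda-K\delta-K/\sqrt{n}.
\end{align}
If $\beta$ is regular, (\ref{eq_frame}) holds with $\delta^2$ in place of $\delta$. If $s_{j+1}\geq d_j$ for all $j$, (\ref{eq_frame}) holds with $\frac32(1+\beta)$ in place of $\lambda$.
\end{lemma}

A general policy has no designated check bits. Their role is played by the receiver's accumulated evidence that it is not listening to noise. This leads to the following lemma, proved in Appendix~\ref{apndx_reduction}.

\begin{lemma} \label{lem_reduction}
Take any outage-safe policy and any integer $t_0\geq0$. With probability $1-O(1/\ell)$, there is an $(n,\delta)$-frame with $n\geq C\ell^2/2$ and $\delta^2=O(\ell^{-1}\log\ell)$ such that
\begin{align*}
\frac{1}{\ell^3}\int_{t_0}^{t_0+\ell^3}a(t)\,dt\geq\left(\frac{\ell}{C}-O(\log\ell)\right)\frac{A}{n}.
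\end{align*}
If the policy is one-at-a-time, the frame has $s_{j+1}\geq d_j$ for all $j$. The constants do not depend on the policy or on $t_0$.
\end{lemma}

We can now state the main result.

\begin{theorem} \label{thm_main}
Let $W$ be a discrete memoryless channel with $C>0$, fix $\beta>0$, and let $L=\lceil\beta\ell\rceil$. As $\ell\rightarrow\infty$, the value of problem (\ref{opt_main}) is
\begin{align} \label{eq_main}
\rho^*=\frac{1}{C}\min_{k\in\{1,2,\dots\}}\Big(1+\frac{1}{2k}\Big)(k\ell+L)+O(r_\ell),
\end{align}
where $r_\ell=\log\ell$ if $\beta$ is regular and $r_\ell=\sqrt{\ell\log\ell}$ otherwise. For one-at-a-time policies,
\begin{align} \label{eq_one}
\rho_1^*=\frac{3(\ell+L)}{2C}+O\left(\sqrt{\ell\log\ell}\right).
\end{align}
Both statements remain true if policies must be attack-safe and feedback is limited to ACK/NACK messages.
\end{theorem}

\begin{Proof}
Lemma~\ref{lem_scheme} gives the upper bounds, with $k$ as in (\ref{eq_k}) for (\ref{eq_main}) and with $k=1$ for (\ref{eq_one}). For the lower bounds, cut time into intervals of length $\ell^3$. Since $a(t)\geq0$, Lemmas~\ref{lem_frame} and~\ref{lem_reduction} show that the expected average AoI on each interval is at least
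\begin{align*}
\left(1-O\Big(\frac1\ell\Big)\right)\left(\frac{\ell}{C}-O(\log\ell)\right)\left(\lambda-O\Big(\frac{r_\ell}{\ell}\Big)\right).
\end{align*}
This equals $\lambda\ell/C-O(r_\ell)$, and rounding $\beta\ell$ to $L$ contributes $O(1)$. The last part of Lemma~\ref{lem_frame} gives (\ref{eq_one}) in the same way.
\end{Proof}

To the accuracy of Theorem~\ref{thm_main}, guarding against a single outage costs as much freshness as guarding against an active adversary. Full output feedback, idle waiting, dropping packets and coding across measurements improve on the protocol of Section~\ref{sec_scheme} by at most the error term. The outage requirement is essential to this conclusion. If the bound $2^{-L}$ is imposed under $W$ alone, verification can be cheaper, and on an erasure channel it is free. We do not solve that version.

\section{How to Choose $k$: Examples}

By (\ref{eq_k}), the best $k$ depends on $L/\ell$ and not on the channel. A separate check for each packet is optimal to first order exactly when $\beta\leq4$. Two updates should be in flight for $4<\beta<12$, three for $12<\beta<24$, and so on. The following table lists the limiting AoI in units of $\ell/C$.

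\begin{center}
\begin{tabular}{c|c|c|c|c}
$\beta$ & $k$ & optimal & one-at-a-time & saving\\ \hline
$1$ & $1$ & $3$ & $3$ & $0$\\
$8$ & $2$ & $12.5$ & $13.5$ & $7\%$\\
$16$ & $3$ & $22.2$ & $25.5$ & $13\%$\\
$32$ & $4$ & $40.5$ & $49.5$ & $18\%$\\
$128$ & $8$ & $144.5$ & $193.5$ & $25\%$
\end{tabular}
\end{center}

For large $\beta$ we have $k\sim\sqrt{\beta/2}$ and $\lambda=\beta+\sqrt{2\beta}+\frac12+o(1)$. The ratio $\frac32(1+\beta)/\lambda$ therefore tends to $\frac32$.

For a finite example, take $\ell=15$ as in \cite{arafa}, and a binary link that is noiseless unless it fails or is attacked. Packets can then be sent uncoded, and the AoI is exactly $(k+\frac12)(\ell+\lceil L/k\rceil)$. With $L=32$ this is $70.5$ for $k=1$ and $77.5$ for $k=2$. With $L=128$ it is $214.5$, $197.5$ and $203$ for $k=1,2,3$. The best choices agree with (\ref{eq_k}), although the converse is asymptotic and makes no claim at these lengths.

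\section{Conclusion}

The AoI cost of knowing that an update is correct, even when the channel may fail, has been determined for discrete memoryless channels with a shared key, long uniform measurements and a fixed ratio $L/\ell$. HARQ with checks chained over $k$ packets has been shown to be asymptotically optimal among all causal policies, and the best $k$ has been found explicitly. Verifying each update before sampling the next has been shown to be strictly suboptimal once this ratio exceeds $4$.

\appendix

\subsection{Proof of (\ref{eq_stable}) in Lemma~\ref{lem_periodic}} \label{apndx_stable}

Let $k$ be the unique minimizer and $p\triangleq p_k$. In (\ref{eq_case1})--(\ref{eq_case3}), the part that does not involve $o_i$ is a function of $b_i$ that is positive for $b_i\neq k$ and grows linearly. Hence $o_i+|b_i-k|\lesssim E_i$. As $kp=k+\beta$, this gives
\begin{align} \label{eq_linear}
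\#\{i:b_i\neq k\}+\sum_i|S_i-kp|\lesssim E.
\end{align}

Let $y_i\triangleq Z_i-p$ and $\sigma_i\triangleq y_{i-k+1}+\dots+y_i$. In the Euclidean norm over one period, $\|\sigma\|\leq k\|y\|$. When $b_i=k$ we have $\sigma_i=S_i-kp$. Applying Cauchy--Schwarz to the other indices, we get
\begin{align*}
\sum_i|\sigma_i|\lesssim E+\sqrt{E}\,\|y\|.
\end{align*}
Since $\xi_k=0$, we can rewrite (\ref{eq_E}) as
\begin{align*}
E=\frac12\|y\|^2+\frac{p-\mu}{k}\sum_i\sigma_i+\sum_i(S_i-kp).
\end{align*}
Thus $\|y\|^2\lesssim E+\sqrt{E}\,\|y\|$, and it follows that
\begin{align} \label{eq_quad}
\|y\|^2+\sum_i|\sigma_i|\lesssim E.
\end{align}

It remains to bound $d_j-s_{j+k}=c_j-k-\sigma_{j+k}$. First,
\begin{align*}
\sum_jZ_j|\sigma_{j+k}|\leq p\sum_i|\sigma_i|+\|y\|\|\sigma\|\lesssim E.
\end{align*}
Second, consider the pairs $j\leq i$ that satisfy exactly one of $z_i<z_j+\beta$ and $i<j+k$. Summing their weights $Z_j$ in two ways gives
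\begin{align*}
\sum_jZ_j|c_j-k|=\sum_i|S_i-kp-\sigma_i|\lesssim E,
\end{align*}
by (\ref{eq_linear}) and (\ref{eq_quad}). This proves (\ref{eq_stable}).

\subsection{Proof of Lemma~\ref{lem_frame}} \label{apndx_frame}

If $J=0$, then $A=n^2/2$ and the claims hold for $K$ large enough. Let $J\geq1$ and $B\triangleq1+\beta$.

{\it Passing to a periodic schedule.} Put
\begin{align*}
x_j\triangleq\max_{i\leq j}\{G(s_i)+j-i+1\}.
\end{align*}
Then $x_{j+1}\geq x_j+1$, and $G(s_j)+1\leq x_j\leq G(e_j)$ by (\ref{eq_data}). Let $f_j$ be the first point at which $G$ equals $x_j$. Since $G$ is $1$-Lipschitz, $s_j+1\leq f_j\leq e_j$ and $f_{j+1}\geq f_j+1$. Define $\hat s_0\triangleq-B$ and $\hat s_j\triangleq f_j-1\geq s_j$ for $1\leq j\leq J$. Repeat these points with period $\Pi\triangleq n+B$, so that $\hat s_{J+1}=n$.

Fix $1\leq j\leq J$, and let $c\geq1$ be the number of $i\in\{j,\dots,J\}$ with $f_i\leq d_j$. Between $f_j$ and $d_j$, $G$ gains at least $c-1$ and $H$ gains at least $\beta$. Hence $d_j\geq\hat s_j+c+\beta$. We also have
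\begin{align} \label{eq_span}
\hat s_{j+c}-\hat s_j\geq c+\beta.
\end{align}
Indeed, if $j+c\leq J$ then $f_{j+c}>d_j$, so between $f_j$ and $f_{j+c}$ the two gains are at least $c$ and $\beta$. Otherwise $\hat s_{j+c}=n\geq d_j$.

Thus $(\hat s_j)$ is a periodic schedule. By (\ref{eq_span}), its acceptance times (\ref{eq_dj}) satisfy $\hat d_j\leq d_j$ for $1\leq j\leq J$; also $\hat d_0=0$. If $s_{j+1}\geq d_j$ for all $j$, then $c=1$ always, and every gap is at least $B$. From here on, $Z_j$ and $E$ refer to this schedule.

{\it Boundary effects.} Extend $\tau$ by the identity on $[-B,0]$ and by $\tau(x+\Pi)=\tau(x)+\Pi$. Since $\tau(x)-x$ vanishes at $0$ and $n$, (\ref{eq_clock}) holds on $\mathbb{R}$ with $2\delta$ in place of $\delta$. We rename $2\delta$ as $\delta$.

Let $\tilde A$ be the area per period when updates are sampled at $\tau(\hat s_j)$ and accepted at $\tau(\hat d_j)$. This AoI curve exceeds that of the frame by at most $B$ on $[0,\tau(d_1))$, and does not exceed it on $[\tau(d_1),n]$. On $[n,n+B]$ it is at most $t-\tau(s_J)$. Both $\tau(d_1)$ and $n-\tau(s_J)$ are at most $\sqrt{2A}$. Therefore
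\begin{align} \label{eq_boundary}
\tilde A\leq A+2B\sqrt{2A}+B^2/2\leq\big(\sqrt{A}+\sqrt{2}B\big)^2.
\end{align}
It now suffices to prove the three bounds for $\tilde A/\Pi$ without the term $K/\sqrt{n}$, since (\ref{eq_boundary}) then supplies that term.

{\it The effect of $\tau$.} By (\ref{eq_clock}), $\tau$ shortens an interval of length at least $1$ by at most a fraction $2\delta$. Formula (\ref{eq_area}) and $E\geq0$ then give $\tilde A\geq(1-2\delta)^2\lambda\Pi$. If every gap is at least $B$, then $Z_j/2+\hat d_j-\hat s_j\geq\frac32B$, and so $\tilde A\geq(1-2\delta)^2\frac32B\Pi$. This proves the first and third claims.

Now let $\beta$ be regular, with minimizer $k$. Put $y_j\triangleq Z_j-p_k$ and $g_j\triangleq\hat d_j-\hat s_{j+k}$. Since $\lambda=(k+\frac12)p_k$, (\ref{eq_area}) gives
\begin{align*}
E=\sum_j\Big(y_j\Big(\frac{y_j}{2}+y_{j+1}+\dots+y_{j+k}\Big)+\lambda y_j+Z_jg_j\Big).
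\end{align*}
The same identity expresses $\tilde E\triangleq\tilde A-\lambda\Pi$ in terms of the gaps $Z_j+\zeta_j\triangleq\tau(\hat s_j)-\tau(\hat s_{j-1})$ and of $\tilde g_j\triangleq\tau(\hat d_j)-\tau(\hat s_{j+k})$. Here
\begin{align*}
\sum_j\zeta_j=0,\quad|\zeta_j|\leq2\delta\sqrt{Z_j},\quad|\tilde g_j-g_j|\leq\delta\sqrt{|g_j|}+\delta^2.
\end{align*}
In particular $\|\zeta\|^2\leq4\delta^2\Pi$. Subtracting the two identities, and then using Cauchy--Schwarz and (\ref{eq_stable}), we obtain
\begin{align*}
|\tilde E-E|&\lesssim\|y\|\|\zeta\|+\|\zeta\|^2+\delta\sum_jZ_j\Big(|g_j|+\sqrt{|g_j|}+\delta\Big)\\
&\lesssim\delta\sqrt{E\Pi}+\delta E+\delta^2\Pi.
\end{align*}
For small $\delta$ this gives $|\tilde E-E|\leq E+K'\delta^2\Pi$, with $K'=K'(\beta)$. Hence $\tilde A/\Pi\geq\lambda-K'\delta^2$, which proves the second claim.

\subsection{Proof of Lemma~\ref{lem_reduction}} \label{apndx_reduction}

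Let $\ell$ be large, $F\triangleq\ell^3$ and $\gamma\triangleq7\log\ell$. Define
\begin{align*}
V_t\triangleq\log\frac{\PP(Y^t|U)}{\prod_{i\leq t}Q(Y_i)},\qquad\Lambda_t\triangleq\sum_{i\leq t}\log\frac{W(Y_i|X_i)}{Q(Y_i)}.
\end{align*}
For $s\leq t$, the likelihood ratio of $\PP$ to $\PP_s$ is $2^{V_t-V_s}$ for the receiver's view $(U,Y^t)$. It is $2^{\Lambda_t-\Lambda_s}$ when the measurements and the private randomness are included as well. Let
\begin{align*}
\Theta_t\triangleq\Lambda_t+\sum_{i\leq t}\big(C-D(W(\cdot|X_i)\|Q)\big).
\end{align*}
Under $\PP$, $\Theta_t-Ct$ is a martingale with bounded increments. By (\ref{eq_kkt}), the increments of $\Theta$ are at least those of $\Lambda$.

Let $\pi_t(r,m)\triangleq\PP(M_r=m|U,Y^t)$, defined arbitrarily on histories of probability zero. We say that $r$ is {\it resolved} at the first time $t$ with $\pi_t(r,M_r)>\frac12$; necessarily $t>r$. Let $N(s,t)$ be the number of indices $r\geq s$ that are resolved by time $t$.

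{\it A likely event.} We claim that for fixed integers $t_0\leq s\leq t\leq t_0+F$, each of the following fails with probability at most $2^{1-\gamma}$, for a suitable constant $\kappa=\kappa(W)$:
\begin{itemize}
\item[(a)] no false update is accepted at $t$;
\item[(b)] $|\Theta_t-\Theta_s-C(t-s)|\leq\kappa\sqrt{\gamma(t-s)}$;
\item[(c)] $V_t-V_s\geq-\gamma$;
\item[(d)] $V_t-V_s+N(s,t)(\ell-\gamma)\leq\Theta_t-\Theta_s+\gamma$;
\item[(e)] if an update $(r,m)$ with $\pi_s(r,m)\leq\frac12$ is accepted at $t$, then $V_t-V_s\geq L-\gamma$.
\end{itemize}
Item (a) follows from (\ref{eq_safe}) with $s=t$, (b) from Azuma's inequality, and (c) from changing the measure to $\PP_s$.

For (d), fix $b\geq0$ distinct indices $r_i\in[s,t)$ and times $t_i\in(s,t]$. Let $\mathcal{B}$ be the event that $\pi_{t_i}(r_i,M_{r_i})>\frac12$ for all $i$. Given $(U,Y^t)$, at most one value of each $M_{r_i}$ qualifies. Under $\PP_s$ these measurements are independent of $(U,Y^t)$, so $\PP_s(\mathcal{B}|U,Y^t)\leq2^{-b\ell}$. Therefore
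\begin{align*}
&\PP\big(\mathcal{B},\ \Lambda_t-\Lambda_s<V_t-V_s+b\ell-(b+1)\gamma\big)\\
&\quad\leq2^{b\ell-(b+1)\gamma}\,\E_{\PP_s}\left[2^{V_t-V_s}\mathbf{1}_{\mathcal{B}}\right]\leq2^{-(b+1)\gamma}.
\end{align*}
There are at most $F^{2b}$ choices of indices and times, and $F^22^{-\gamma}=1/\ell$. Summing over these choices and over $b$ proves the claim for (d).

For (e), let $\mathcal{B}$ be the event that such an update is accepted at $t$. Under $\PP_s$, the conditional law of $M_r$ given $(U,Y^t)$ is $\pi_s(r,\cdot)$. On $\mathcal{B}$, the accepted update is thus false with conditional probability at least $\frac12$, and (\ref{eq_safe}) gives $\PP_s(\mathcal{B})\leq2^{1-L}$. Hence
\begin{align*}
\PP(\mathcal{B},\ V_t-V_s<L-\gamma)\leq2^{L-\gamma}\,\PP_s(\mathcal{B})\leq2^{1-\gamma}.
\end{align*}

There are $O(\ell^6)$ pairs $(s,t)$, so (a)--(e) hold for all of them with probability $1-O(1/\ell)$. We work on this event. Relabel $t_0$ as time $0$, and subtract a constant from $\Theta$ so that $\Theta_0=0$.

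{\it The clock.} For integers $t\in[0,F]$ let
\begin{align*}
\theta(t)\triangleq\max_{0\leq r\leq t}\left\{\Theta_r+C(t-r)/2\right\},
\end{align*}
and interpolate linearly. The slope of $\theta$ is at least $C/2$, and (b) gives $\theta(t)=\Theta_t+O(\gamma)$ at integers. In particular, $\theta$ grows by $O(\gamma)$ in one step, and $\bar C\triangleq\theta(F)/F=C+O(\sqrt{\gamma/F})$. It follows that for real $0\leq s\leq t\leq F$,
\begin{align} \label{eq_theta}
\left|\theta(t)-\theta(s)-\bar C(t-s)\right|=O\big(\sqrt{\gamma(t-s)}+\gamma\big).
\end{align}

{\it Data and checks.} For $x\in[0,\theta(F)]$ let
\begin{align*}
H_0(x)\triangleq\max_{r\in\{0,\dots,F\}}\left\{V_r-[\theta(r)-x]^+\right\},
\end{align*}
and $G_0(x)\triangleq x-H_0(x)$. Every term in the maximum has slope in $[0,1]$, so $G_0$ and $H_0$ are non-decreasing. For integer $t$, applying (c) to $r<t$ and (d) to $r>t$ gives $H_0(\theta(t))=V_t+O(\gamma)$. Hence also $G_0(\theta(t))=\Theta_t-V_t+O(\gamma)$.

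Consider the accepted updates whose time stamps $s_j'$ and acceptance times $d_j'$ both lie in $[0,F]$. They are true by (a). By (e) with $s=t=d_j'$, the index $s_j'$ is resolved at some time $t_j\in(s_j',d_j']$. By (e) with $s=t_j-1$ and $t=d_j'$, and since $H_0\circ\theta$ grows by $O(\gamma)$ in one step,
\begin{align*}
H_0(\theta(d_j'))-H_0(\theta(t_j))\geq L-O(\gamma).
\end{align*}
As $d_j'$ increases with $j$, this remains true when $t_j$ is replaced by $e_j'\triangleq\max_{i\leq j}t_i$. For $i\leq j$ we have $N(s_i',e_j')\geq j-i+1$, so (d) gives
\begin{align*}
G_0(\theta(e_j'))-G_0(\theta(s_i'))\geq(j-i+1)(\ell-O(\gamma)).
\end{align*}
Choose $\ell'=\ell-O(\gamma)$ so that the right hand sides of the last two displays are at least $\beta\ell'$ and $(j-i+1)\ell'$, respectively.

{\it The frame.} Let $s_j$, $e_j$, $d_j$ and $n$ be the images of $s_j'$, $e_j'$, $d_j'$ and $F$ under $t\mapsto\theta(t)/\ell'$. Set
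\begin{align*}
H(x)\triangleq\frac{H_0(\ell'x)}{\ell'},\quad G(x)\triangleq x-H(x),\quad\tau\Big(\frac{\theta(t)}{\ell'}\Big)\triangleq\frac{\bar Ct}{\ell'}.
\end{align*}
Then $n\geq C\ell^2/2$, $\tau$ is an increasing bijection of $[0,n]$, and (\ref{eq_data}) and (\ref{eq_check}) hold. Dividing (\ref{eq_theta}) by $\ell'$ and using $t-s\leq2(\theta(t)-\theta(s))/C$ gives (\ref{eq_clock}) with $\delta^2=O(\gamma/\ell)$. Since $\theta$ is increasing, a one-at-a-time policy yields $s_{j+1}\geq d_j$.

Finally, $\tau(s_j)$ and $\tau(d_j)$ are the true times multiplied by $\bar C/\ell'$, and $a(t)\geq t$ until the first of these acceptances. The average of $a(t)$ over $[0,F]$ is therefore at least $(\ell'/\bar C)A/n$. As $\ell'/\bar C\geq\ell/C-O(\log\ell)$, the lemma follows.

\end{document}
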